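# Lower Bounds for the Recovery and Separation of Structured Signals by Semidefinite Regularizers

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Convex recovery and separation of structured signals succeed with few measurements when a regularizer has a tangent cone of small Gaussian complexity. We prove that, for several basic structures, no semidefinite program of polynomial size provides such a regularizer. We consider Gaussian measurements and any convex regularizer, chosen independently of the measurement matrix and of the signal, whose sublevel sets have small semidefinite lifts. Suppose that a class of signals can be planted in a Gaussian vector with strength $\theta$ without being detected by polynomials of degree logarithmic in the lift size and the dimension. Then the regularizer needs $\theta^2$ measurements, up to logarithmic factors, for most signals of the class. No complexity-theoretic hypothesis is used. For lifts of polynomial size, we obtain an explicit redundant dictionary in which some $s$-sparse signals require $s^{1.44}$ measurements, although $O(s\log^2 s)$ suffice for exhaustive search. Up to logarithmic factors, we also obtain the lower bounds $\min\{s^2,N\}$ for rank-one $N\times N$ matrices with $s$-sparse factors and $N^{d/2}$ for rank-one tensors of fixed order $d$. The main tool is a dimension-free approximation of noisy positive semidefinite matrix functions by positive semidefinite polynomials.

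**INDEX TERMS** Convex optimization, corrupted sensing, Gaussian complexity, low-degree polynomials, redundant dictionary, semidefinite lift.

## I. INTRODUCTION

We ask how many measurements a tractable convex program needs to recover a structured signal $x^*\in\mathbb R^p$ from

$$y=\Phi x^*+\Psi v^*+\mathbf e. \tag{1}$$

Here $\Phi\in\mathbb R^{n\times p}$ is Gaussian, $\Psi v^*$ is a structured corruption or a second signal, and $\|\mathbf e\|_2\le\delta$.

For a given regularizer, the answer is geometric. Without corruption, the Gaussian squared complexity of the tangent cone at $x^*$ is essentially the necessary and sufficient number of measurements [1], [2]. Foygel and Mackey [3] treated $\Psi=I$ and showed that it suffices to add the complexity of the corruption. Li and Chen [4] posed the problem for signals structured in general dictionaries and proved corresponding guarantees for Gaussian $\Phi$ and $\Psi$. All these guarantees presuppose a norm suited to the structure.

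For some natural structures, no suitable tractable norm has been found. A signal that is $s$-sparse in an arbitrary dictionary of $M$ atoms is stably determined by $O(s\log M)$ Gaussian measurements [5], but the rate of $\ell_1$-synthesis depends on the geometry of the dictionary [6]. For matrices that are both sparse and of low rank, Oymak et al. [7] showed that combining the two usual norms is no better than using one of them, and called for a new relaxation. Mu et al. [8] found a similar obstruction for tensors. Atomic norms can do better, but may be NP-hard to evaluate [9]. The choice of a best regularizer is studied in [10], and the loss caused by tractable relaxation is raised in [1], [11].

In this paper, we prove lower bounds that hold for all regularizers representable by small semidefinite programs. This class contains the $\ell_1$, $\ell_\infty$, group and nuclear norms, their analysis and synthesis forms, their sums and infimal convolutions, and sum-of-squares relaxations of atomic norms of bounded degree. In each of the three problems above, a polynomial gap remains for every such regularizer of polynomial size. The bounds apply with or without prior information on $f(x^*)$ or the norm of $v^*$.

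Section II gives the definitions. Section III states the results, compares them with earlier work and presents four examples. Section IV contains the proofs of the theorems, and Section V concludes.

## II. PRELIMINARIES

### A. NOTATIONS

We write $\mathbb B^p$ for the Euclidean unit ball, $\mathbb S^r_+$ for the cone of real positive semidefinite $r\times r$ matrices, and $\|\cdot\|_F$ for the Frobenius norm. The vector $g$ is standard Gaussian. Logarithms are natural unless a base is shown, and $c,C$ are positive absolute constants.

For a function $F$ from $\mathbb R^p$ to a Hilbert space, let $\|F\|_{L^a}=(\mathbb E\|F(g)\|^a)^{1/a}$. Matrices carry the Frobenius norm. The Hermite component of $F$ of degree $j$ is $F^{[j]}$, and $F^{\le d}=\sum_{j\le d}F^{[j]}$. For $0\le\rho\le1$, the noise operator is

$$U_\rho F(u)=\mathbb E F\big(\rho u+\sqrt{1-\rho^2}\,g\big)=\sum_j\rho^jF^{[j]}(u).$$

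It preserves means and positive semidefiniteness, contracts each $L^a$ with $a\ge1$, and satisfies $U_\rho U_\sigma=U_{\rho\sigma}$.

### B. PROBLEM FORMULATION

The entries of $\Phi$ are independent $N(0,1/n)$ variables. Nothing is assumed about $\Psi$, $v^*$ or the corruption norm $\|\cdot\|_{\rm cor}$. A *regularizer* is a lower semicontinuous convex function $f:\mathbb R^p\to(-\infty,\infty]$. It may depend in any way on the class of signals, but not on $\Phi$ or on the particular signal.

Without prior information, one solves

$$\min_{x,v}\{f(x)+\lambda\|v\|_{\rm cor}:\ \|y-\Phi x-\Psi v\|_2\le\delta\}. \tag{2}$$

With prior information, one solves

$$\min_{x,v}\{\|v\|_{\rm cor}:\ f(x)\le f(x^*),\ \|y-\Phi x-\Psi v\|_2\le\delta\} \tag{3}$$

or

$$\min_{x,v}\{f(x):\ \|v\|_{\rm cor}\le\|v^*\|_{\rm cor},\ \|y-\Phi x-\Psi v\|_2\le\delta\}. \tag{4}$$

The tangent cone is $T_f(x)=\{u: f(x+tu)\le f(x)\text{ for some }t>0\}$. The Gaussian width and the Gaussian squared complexity of a bounded set $K$ are

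$$w(K)=\mathbb E\sup_{x\in K}\langle g,x\rangle,\qquad \omega^2(K)=\mathbb E\Big(\sup_{x\in K}\langle g,x\rangle\Big)_+^2 .$$

The width is invariant under translation, and $\omega(K)\ge w(K)$.

**Definition 1:** A set $K\subset\mathbb R^p$ has a *semidefinite lift of size $r$* if

$$K=\{x:\ \text{there is } b \text{ with } (x,b)\in\mathcal L \text{ and } L(x,b)\succeq0\},$$

where $\mathcal L$ is a finite-dimensional affine space and $L$ is an affine map into the symmetric $r\times r$ matrices. A regularizer has *size $r$* if each of its sublevel sets has such a lift.

The number of auxiliary variables, the number of linear equations and the magnitude of the coefficients are unrestricted. Linear and second-order cone representations are special cases.

**Definition 2:** A *signal class* is a probability distribution $\mu$ with finite support $\Sigma$ on the unit sphere. It is *$(\theta,\ell)$-hidden* if there is a random vector $\zeta$ with finite moments, defined jointly with $z\sim\mu$, such that $\mathbb E[\zeta\mid z]=\theta z$ and

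$$\mathbb E P(\zeta)\le2\|P\|_{L^2}\quad\text{for every real polynomial } P \text{ of degree at most } 4\ell. \tag{5}$$

Condition (5) is the usual bound on the low-degree likelihood ratio [12]. It can often be checked from the inner product of two independent signals, as in Proposition 1 below.

## III. MAIN RESULTS

Let $\mu$ be $(\theta,\ell)$-hidden and let $f$ be a regularizer of size $r$. Assume that

$$R\ge\max\{r+p+1,\,1000\},\qquad 1\le\ell\le\log_2R, \tag{6}$$

with $\ell$ an integer, and define the threshold

$$\tau=\frac{\theta\,R^{-5/\ell}}{3\cdot10^5\,\log_2R}. \tag{7}$$

When $\ell=\lfloor\log_2R\rfloor$, we have $\tau^2\ge c\,\theta^2/\log^2R$. The constants and logarithmic factors have not been optimized.

### A. LOWER BOUND ON THE GAUSSIAN COMPLEXITY

**Theorem 1:** Under these assumptions, there is a set $\Sigma_0\subset\Sigma$ with $\mu(\Sigma_0)\le\tau^{-2}$ such that

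$$\omega^2\big(T_f(x^*)\cap\mathbb B^p\big)\ge\tau^2\qquad\text{for every } x^*\in\Sigma\setminus\Sigma_0 .$$

**Remark 1:** The Gaussian distance to any multiple of $\partial f(x^*)$ dominates this Gaussian complexity [3]. Hence Theorem 1 also bounds from below the thresholds for penalized recovery in [3], [4].

### B. FAILURE OF RECOVERY WITH OR WITHOUT PRIOR INFORMATION

The next result rules out approximate as well as exact recovery.

**Theorem 2:** Under the same assumptions, $\Sigma_0$ can be chosen so that the following also holds. Let $x^*\in\Sigma\setminus\Sigma_0$ and $n\le\tau^2$. With probability at least $1-2e^{-\tau^2/2}$, for every $x$ satisfying

$$\|x-x^*\|_2\le\tfrac13,\qquad\|\Phi(x-x^*)\|_2\le1, \tag{8}$$

there is $x'$ with

$$\Phi x'=\Phi x,\qquad f(x')\le f(x),\qquad\|x'-x^*\|_2\ge\tfrac12 .$$

On this event, if (2), (3) or (4) has a solution whose signal part satisfies (8), then it also has a solution with relative signal error at least $1/2$. In particular, $(x^*,v^*)$ is not its unique solution, even when $\delta=0$.

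**Remark 2:** The last conclusion holds for any program that involves $x$ only through $\Phi x$ and, monotonically, through $f(x)$. This includes unconstrained Lasso-type programs with any tuning parameters.

We say that $f$ *fails on $\mu$ below $m$* if the conclusions of both theorems hold with $m$ in place of $\tau^2$.

### C. COMPARISON WITH RELATED LITERATURE

1) *Particular regularizers.* The bounds in [7], [8], [13] concern combinations of prescribed norms. They lose no logarithms and treat higher ranks, but do not address other relaxations. For ill-conditioned sparse regression, lower bounds are known for coordinate-separable penalties [14] and for the preconditioned Lasso [15].

2) *The sum-of-squares hierarchy.* Pseudo-calibration [16] gives lower bounds for this hierarchy on random instances, including tensor and sparse principal component analysis [17], [18]. Lemma 4 below applies to every semidefinite lift, and its only model-specific input is Definition 2. We borrow from pseudo-calibration the use of a planted distribution. The idea that robustness to noise turns semidefinite certificates into low-degree matrix polynomials appears in [17].

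3) *General lifts.* Lee, Raghavendra and Steurer [19] proved lower bounds for general semidefinite lifts, using the factorization theorem of [20], [21] and an entropy-based approximation by squares of low degree. We use both ideas. Their hard objective functions are specially constructed, whereas a Gaussian width depends on a typical objective. For random constraint satisfaction, Brown-Cohen and Raghavendra [22] proved average-case bounds for linear lifts. We are not aware of earlier sample complexity bounds of the present kind for general semidefinite lifts.

Our theorems are not lower bounds for all polynomial-time algorithms. They do not cover regularizers built from $\Phi$ or $y$, such as reweighted norms or hierarchies that multiply the measurement equations by other polynomials.

### D. PROOF OUTLINE

A sublevel set of $f$ through a typical signal contains many other signals. It therefore suffices to show that a bounded set $K$ with a small lift, containing many signals, has large width.

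By duality, there are positive semidefinite matrices $A(u)$ and $B(z)$ with

$$h(u)-\langle u,z\rangle=\operatorname{tr}A(u)B(z),\qquad \mathbb Eh(g)\le w(K).$$

We apply $U_\rho$ in the variable $u$ and keep the low-degree part. The left side becomes approximately $\mathbb Eh(g)-\rho\langle u,z\rangle$. The key step, Lemma 3, shows that the right side becomes a nonnegative polynomial plus a very small polynomial error. By (5), this error stays small at $u=\zeta$. Thus $w(K)$ is at least of order $\rho\theta$.

To prove Lemma 3, we show that a slightly smoothed $A$ dominates the square of a smooth function carrying half of its mean trace. The remainder is again positive semidefinite. Repeating the step gives exponential accuracy.

### E. SOME EXAMPLES

The following computation is standard [12].

**Proposition 1:** Let $z,z'$ be independent with law $\mu$. If $(\mathbb E|\langle z,z'\rangle|^{4\ell})^{1/(4\ell)}\le\varepsilon$, then $\mu$ is $(\varepsilon^{-1/2},\ell)$-hidden.

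**Proof:** Put $\theta=\varepsilon^{-1/2}$ and $\zeta=g+\theta z$, with $g$ independent of $z$. The density of $\zeta$ with respect to the Gaussian measure is $\Lambda(u)=\mathbb E\exp(\theta\langle u,z\rangle-\theta^2/2)$. The generating function of the Hermite polynomials gives

$$\|\Lambda^{\le4\ell}\|_{L^2}^2=\sum_{j\le4\ell}\frac{\theta^{2j}\,\mathbb E\langle z,z'\rangle^j}{j!}\le e<4 .$$

Now (5) follows from the Cauchy–Schwarz inequality. □

We begin with a redundant dictionary. Let $D$ have rows indexed by the $d$-element subsets $I$ of $\{1,\dots,d^2\}$, columns indexed by $a\in\{\pm1\}^{d^2}$, and entries $D_{I,a}=\prod_{i\in I}a_i$. It consists of $p=\binom{d^2}{d}$ rows of a Hadamard matrix, so it is a tight frame with $M=2^{d^2}$ atoms of equal norm. Put $s=2^d$. Then $s\log M=O(s\log^2s)$.

**Corollary 1:** There is a class $\mu$ of signals, each a combination of at most $s$ atoms of $D$, with the following property. As $d\to\infty$, every sequence of regularizers of size $M^{o(\log d)}$, in particular of size polynomial in $M$, fails on $\mu$ below $s^{1.44}$ for all large $d$.

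**Proof:** Call a map $\chi:\{1,\dots,d^2\}\to\{1,\dots,d\}$ balanced if it takes each value $d$ times. Let $z_\chi(I)=d^{-d/2}$ if $\chi$ is injective on $I$, and $z_\chi(I)=0$ otherwise. This is a unit vector. The classical polarization identity

$$z_\chi(I)=d^{-d/2}\,2^{-d}\sum_{\epsilon\in\{\pm1\}^d}\epsilon_1\cdots\epsilon_d\prod_{i\in I}\epsilon_{\chi(i)}$$

writes it as a combination of $s$ atoms. Let $\mu$ be the law of $z_\chi$ for a uniform balanced $\chi$.

For balanced $\chi,\chi'$, the inner product $\langle z_\chi,z_{\chi'}\rangle$ is the permanent of the doubly stochastic matrix $\Pi_{jj'}=|\chi^{-1}(j)\cap\chi'^{-1}(j')|/d$. Since $\log_2e>1.44$, we can fix a small $\xi\in(0,1)$ such that

$$\psi=-\log(1-\xi)-\xi\log\xi\quad\text{satisfies}\quad(1-\psi)\log_2e>1.44 .$$

First suppose that $\|\Pi\|_F^2\le\xi^2d$. The singular values $\sigma_i$ of $\Pi$ lie in $[0,1]$ and sum to at most $\xi d$. Write $\Pi=O\operatorname{diag}(\sigma_i)O'^T$. For a standard complex Gaussian vector $\gamma\in\mathbb C^d$, put $\alpha=O\operatorname{diag}(\sqrt{\sigma_i})\gamma$ and $\alpha'=O'\operatorname{diag}(\sqrt{\sigma_i})\gamma$. Both have squared length $Z=\sum_i\sigma_i|\gamma_i|^2$. Wick's formula and the arithmetic–geometric mean inequality give, with $t=1-\xi$,

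$$\operatorname{per}\Pi=\mathbb E\prod_j\alpha_j\overline{\alpha'_j}\le\mathbb E(Z/d)^d\le(et)^{-d}\,\mathbb Ee^{tZ}=(et)^{-d}\prod_i(1-t\sigma_i)^{-1}.$$

As $1-t\sigma_i\ge\xi^{\sigma_i}$, this is at most $e^{-(1-\psi)d}$.

Next, $\|\Pi\|_F^2\le\sum_j\max_{j'}\Pi_{jj'}$. So if $\|\Pi\|_F^2>\xi^2d$, then $\chi'$ agrees with $\pi\circ\chi$ at more than $\xi^2d^2$ points, for some map $\pi$ of $\{1,\dots,d\}$ to itself. A uniformly random map $\chi'$ is balanced with probability at least $(d^2+1)^{-d}$. A union bound therefore gives, for independent balanced $\chi,\chi'$ and large $d$,

$$\mathbb P\{\|\Pi\|_F^2>\xi^2d\}\le(d^2+1)^d\,d^d\,2^{d^2}d^{-\xi^2d^2}\le d^{-\xi^2d^2/2}.$$

Take $\ell=\lfloor\xi^2d\log d/8\rfloor$. The last probability is then at most $e^{-4\ell d}$, so Proposition 1 applies with $\varepsilon=2e^{-(1-\psi)d}$. With $R=r+M+1$, condition (6) holds and $\log R=o(d^2\log d)$. Hence $R^{5/\ell}\log_2R=e^{o(d)}$, and $\tau^2=e^{(1-\psi-o(1))d}\ge s^{1.44}$. □

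In the remaining examples, $f$ is any regularizer of size $r$, $R=\max\{r+p+1,1000\}$ and $\ell=\lfloor\log_2R\rfloor$.

**Corollary 2:** Let $1\le s\le N$ and $p=N^2$. There is a class $\mu$ of matrices $aa^T/s$, where $a\in\{0,\pm1\}^N$ has $s$ nonzero entries, on which every such $f$ fails below $c\min\{s^2,N\}/\log^4R$.

**Proof:** Fix $s$ disjoint blocks of $\lfloor N/s\rfloor$ coordinates. Form $a$ by placing a uniform sign at a uniform position in each block, independently. For an independent copy $a'$, the inner product $\langle a,a'\rangle$ is a sum of independent symmetric variables bounded by 1, with total variance at most $2s^2/N$. By Bernstein's inequality [23],

$$\big(\mathbb E\langle a,a'\rangle^{8\ell}\big)^{1/(8\ell)}\le C\big(s\sqrt{\ell/N}+\ell\big).$$

The two matrices have inner product $\langle a,a'\rangle^2/s^2$. Apply Proposition 1 with $\varepsilon=C\ell^2/\min\{s^2,N\}$. □

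**Corollary 3:** Let $p=N^d$, and let $\mu$ be the law of $N^{-d/2}a_1\otimes\cdots\otimes a_d$ for independent uniform $a_i\in\{\pm1\}^N$. Then $f$ fails on $\mu$ below $c\,(N/(4\log_2R))^{d/2}/\log^2R$.

**Proof:** The inner product of two signals is a product of $d$ independent averages of $N$ signs. By Khintchine's inequality, Proposition 1 applies with $\varepsilon=(4\ell/N)^{d/2}$. □

**Corollary 4:** Let $\mathcal C\subset\{\pm1\}^p$ be a binary linear code of dual distance greater than $4\ell$, and let $\mu$ be uniform on $\mathcal C/\sqrt p$. Then $f$ fails on $\mu$ below $c\,p/\log^2R$.

**Proof:** Put $\zeta_i=|g_i|\operatorname{sign}(z_i)$, with $g$ independent of $z$. Any $4\ell$ coordinates of a uniform codeword are independent uniform signs. So any $4\ell$ coordinates of $\zeta$ are independent standard Gaussians, which implies (5). Also $\mathbb E[\zeta\mid z]=\sqrt{2p/\pi}\,z$. □

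**Remark 3:** For polynomial size, these bounds show that familiar norms are optimal up to logarithmic factors. By [1], the better of the $\ell_1$ and nuclear norms matches Corollary 2. For fixed even $d$, the nuclear norm of the square unfolding [8] matches Corollary 3. The $\ell_\infty$ norm, which ignores the code and needs about $p/2$ measurements, matches Corollary 4.

**Remark 4:** The obstruction is the size of the lift. In each example, $\Sigma$ is an orbit of a finite orthogonal group, so constraining $x$ to its convex hull recovers a signal from $O(\log|\Sigma|)$ measurements [1, Cor. 3.14]. This is $O(s\log(2N/s))$ in Corollary 2 and $O(dN)$ in Corollary 3. For dual BCH codes [24], it is $O(\log R\,\log p)$ in Corollary 4.

## IV. SUPPORTING LEMMATA AND PROOFS OF MAIN RESULTS

We use three standard facts.

*Hypercontractivity* [25]. For a function $F$ with values in a separable Hilbert space,

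$$\|F\|_{L^4}^2\le\sum_j3^j\|F^{[j]}\|_{L^2}^2. \tag{9}$$

The vector case follows from the scalar case by the triangle inequality in $L^2$.

*Concentration* [23]. A $b$-Lipschitz function of $g$ has variance at most $b^2$. It exceeds its mean by more than $bt$ with probability at most $e^{-t^2/2}$.

*Gordon's inequality* [26]. If $G$ is an $n\times p$ standard Gaussian matrix and $K\subset b\,\mathbb B^p$ is compact, then

$$\mathbb E\min_{\|a\|_2=1}\max_{x\in K}\langle a,Gx\rangle\ge w(K)-b\sqrt n. \tag{10}$$

Let $\phi(t)=t\log t$. We first bound the variance of a matrix square root by an entropy.

**Lemma 1:** Let $X$ be a random element of $\mathbb S^r_+$ with $\mathbb E(\operatorname{tr}X)^2<\infty$. Then $\mathbb EX-(\mathbb E\sqrt X)^2\succeq0$, and

$$\operatorname{tr}\big[\mathbb EX-(\mathbb E\sqrt X)^2\big]\le\mathbb E\operatorname{tr}\phi(X)-\operatorname{tr}\phi(\mathbb EX).$$

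**Proof:** The matrix in question equals $\mathbb E(\sqrt X-\mathbb E\sqrt X)^2$, which proves the first claim. Put $Y=\mathbb EX$. Almost surely $X$ vanishes on $\ker Y$, so we may assume that $Y$ is invertible.

For $a\ge0$ and $b>0$, the inequality $\log t\ge1-1/t$ at $t=\sqrt{a/b}$ gives

$$\phi(a)-a\log b-a+b\ge(\sqrt a-\sqrt b)^2 .$$

Apply this to an eigenvalue of $X$ and an eigenvalue of $Y$, multiply by the squared inner product of the corresponding unit eigenvectors, and sum over all pairs. We obtain

$$\operatorname{tr}[\phi(X)-X\log Y-X+Y]\ge\|\sqrt X-\sqrt Y\|_F^2 .$$

Take expectations and use $\mathbb E\|\sqrt X-\sqrt Y\|_F^2\ge\mathbb E\|\sqrt X-\mathbb E\sqrt X\|_F^2$. □

The next lemma removes half of the mean trace.

**Lemma 2:** Let $A:\mathbb R^p\to\mathbb S^r_+$ be measurable, with $\|\operatorname{tr}A\|_{L^2}\le1$ and $m=\mathbb E\operatorname{tr}A(g)>0$. Let $0<\sigma<1$, and let $J\ge2\log(r/m^2)$ be a positive integer. Then there is $j\in\{0,\dots,J-1\}$ such that, with $V=(U_\sigma^jA)^{1/2}$,

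$$U_\sigma^{j+1}A=(U_\sigma V)^2+A',\qquad A'\succeq0,\qquad\mathbb E\operatorname{tr}A'(g)\le m/2 .$$

**Proof:** Put $H_j=\mathbb E\operatorname{tr}\phi(U_\sigma^jA(g))$. We have $\operatorname{tr}\phi(A)\le\phi(\operatorname{tr}A)$. Jensen's inequality for the logarithm, under the probability density $\operatorname{tr}A/m$, gives

$$H_0\le m\log\big(\|\operatorname{tr}A\|_{L^2}^2/m\big)\le m\log(1/m).$$

Convexity of $\phi$ gives $H_J\ge r\phi(m/r)=m\log(m/r)$. Thus $H_0-H_J\le m\log(r/m^2)$, and some $j<J$ has $H_j-H_{j+1}\le m/2$. Apply Lemma 1 to $X=(U_\sigma^jA)(\sigma u+\sqrt{1-\sigma^2}\,g)$ and average over a standard Gaussian $u$. □

We now prove the approximation result. Its bounds do not depend on $p$.

**Lemma 3:** Let $A:\mathbb R^p\to\mathbb S^r_+$ be measurable with $\|\operatorname{tr}A\|_{L^3}\le1$. Let $k\ge\log_2r$ and $\ell$ be positive integers, let $0<\kappa\le1$, and put $\rho=\kappa/(8k)$. Then there is a matrix polynomial $S$ of degree at most $2\ell$ such that $S(u)\succeq0$ for every $u\in\mathbb R^p$ and

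$$\|U_\rho A-S\|_{L^2}\le2^{-k/4}+4\kappa^{\ell+1}.$$

**Proof:** First we decompose $U_\rho A$. Put $J=5k$ and $\sigma=\exp(-1/(5k^2))$. Start with $A_0=A$. As long as $m_i=\mathbb E\operatorname{tr}A_i(g)>2^{-k}$, apply Lemma 2 to $A_i$, obtaining a square root $V_i$ and a remainder $A_{i+1}$.

The hypotheses of Lemma 2 hold at every step. Indeed, $2\log(r/m_i^2)\le6k\log2\le J$. Moreover, $0\preceq A_{i+1}\preceq U_\sigma^{j+1}A_i$ for the chosen $j$, so $\|\operatorname{tr}A_{i+1}\|_{L^3}\le1$.

Since $m_i\le2^{-i}$, the process stops after at most $k$ steps. It uses at most $kJ=5k^2$ applications of $U_\sigma$, and $\sigma^{5k^2}=1/e>\rho$. Applying the remaining noise to all terms gives

$$U_\rho A=\sum_iU_{\rho_i}\big[(U_\sigma V_i)^2\big]+\Gamma,\qquad0<\rho_i\le e\rho,\qquad\|V_i\|_{L^2}^2\le2^{-i}. \tag{11}$$

Here $\Gamma\succeq0$, $\mathbb E\operatorname{tr}\Gamma\le2^{-k}$ and $\mathbb E(\operatorname{tr}\Gamma)^3\le1$. By the Cauchy–Schwarz inequality,

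$$\|\Gamma\|_{L^2}^2\le\mathbb E(\operatorname{tr}\Gamma)^2\le2^{-k/2}. \tag{12}$$

Second, we approximate each term of the sum in (11). Fix $i$ and set

$$W(u,g')=(U_\sigma V_i)\big(\rho_iu+\sqrt{1-\rho_i^2}\,g'\big),$$

where $g'$ is standard Gaussian. The term equals $\mathbb E_{g'}[W(u,g')^2]$. Regard $W$ as a function of $u$ with values in the Hilbert space $\mathcal H$ of square-integrable symmetric matrix functions of $g'$.

Let $0\le t\le1$. If $u,u'$ are standard Gaussian vectors with correlation $t$, the arguments of $U_\sigma V_i$ in $W(u,g')$ and $W(u',g')$ have correlation $1-\rho_i^2+\rho_i^2t$. Computing the expected inner product in two ways gives

$$\sum_at^a\|W^{[a]}\|_{L^2}^2=\sum_j(1-\rho_i^2+\rho_i^2t)^j\sigma^{2j}\|V_i^{[j]}\|_{L^2}^2 .$$

Both sides are power series in $t$ with nonnegative coefficients, so the identity holds for every $t\ge0$. Take $t=3/\kappa^2$. Then $\rho_i^2t\le3e^2/(64k^2)\le2/(5k^2)$, so $(1+\rho_i^2t)\sigma^2\le1$. Hence

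$$\sum_a(3/\kappa^2)^a\|W^{[a]}\|_{L^2}^2\le2^{-i}.$$

By (9),

$$\|W\|_{L^4}\le2^{-i/2},\qquad\|W^{\le\ell}\|_{L^4}\le2^{-i/2},\qquad\|W-W^{\le\ell}\|_{L^4}\le2^{-i/2}\kappa^{\ell+1}.$$

Define $S_i(u)=\mathbb E_{g'}[W^{\le\ell}(u,g')^2]$. This is a polynomial of degree at most $2\ell$, and it is positive semidefinite everywhere. Write

$$W^2-(W^{\le\ell})^2=(W-W^{\le\ell})W+W^{\le\ell}(W-W^{\le\ell}).$$

The Cauchy–Schwarz inequality, first in $g'$ and then in $u$, gives

$$\big\|U_{\rho_i}[(U_\sigma V_i)^2]-S_i\big\|_{L^2}\le2\cdot2^{-i}\kappa^{\ell+1}.$$

By (11) and (12), the polynomial $S=\sum_iS_i$ has the required properties. □

We next bound the width of any set with a small lift that comes close to many signals.

**Lemma 4:** Let $\mu$ be $(\theta,\ell)$-hidden, let $R\ge\max\{p,1000\}$ and $1\le\ell\le\log_2R$, and define $\tau$ by (7). Let $K\subset2\mathbb B^p$ have a semidefinite lift of size at most $R$. Suppose that $\Omega\subset\Sigma$ has $\mu(\Omega)\ge576/\theta^2$, and that each $z\in\Omega$ is within distance $1/3$ of a point $\hat z\in K$. Then $w(K)\ge300\tau$.

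**Proof:** We first derive the factorization of [20], [21] with the normalization that we need. Choose a lifted point $(\hat z,b_z)$ for each $z\in\Omega$, and let $\mathcal A$ be the affine hull of these points. Let $(\bar x,\bar b)$ be their mean under $\mu(\cdot\mid\Omega)$.

Each matrix $L(\hat z,b_z)$ is positive semidefinite, so it vanishes on the kernel of the mean $L(\bar x,\bar b)$. The same is then true of $L$ at every point of $\mathcal A$. After restricting to the range of the mean and conjugating by its inverse square root, we may assume on $\mathcal A$ that $L(\bar x,\bar b)$ is an identity matrix of size at most $R$. If that range is trivial, we replace $L$ by the constant $1$. Put $B(z)=L(\hat z,b_z)$. By Markov's inequality,

$$\Omega'=\{z\in\Omega:\operatorname{tr}B(z)\le2R\}\quad\text{has}\quad\mu(\Omega')\ge288/\theta^2 .$$

Let $h(u)=\sup\{\langle u,x\rangle:(x,b)\in\mathcal A,\ L(x,b)\succeq0\}$. This is the support function of a subset of $K$. So it is $2$-Lipschitz, and $\mathbb Eh(g)\le w(K)$.

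The program defining $h(u)$ is strictly feasible. By semidefinite duality, there is $A(u)\succeq0$ such that the affine function $\langle u,x\rangle+\operatorname{tr}A(u)L(x,b)$ has supremum $h(u)$ on $\mathcal A$. An affine function that is bounded above on an affine space is constant. Therefore

$$h(u)-\langle u,\hat z\rangle=\operatorname{tr}A(u)B(z)\qquad(u\in\mathbb R^p,\ z\in\Omega). \tag{13}$$

We take the dual solution of least Frobenius norm, which is semialgebraic in $u$ and hence measurable. Averaging (13) gives $\operatorname{tr}A(u)=h(u)-\langle u,\bar x\rangle\le4\|u\|_2$. Thus $\|\operatorname{tr}A\|_{L^3}\le4(p^2+2p)^{1/4}\le6\sqrt p$.

Apply Lemma 3 to $A/(6\sqrt p)$ with

$$k=\lceil40\log_2R\rceil,\qquad\kappa=R^{-5/\ell},\qquad\rho=\kappa/(8k).$$

Note that $2^{-k/4}\le R^{-10}\le\kappa R^{-5}=\kappa^{\ell+1}$. We obtain an everywhere positive semidefinite polynomial $S$ of degree at most $2\ell$ such that $\Delta=(U_\rho A)^{\le2\ell}-S$ satisfies $\|\Delta\|_{L^2}\le30\kappa R^{-4.5}$. We have $3^\ell\le R^{1.6}$, and $960k\le R^{1.9}$ for $R\ge1000$. It follows that

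$$4R\,3^\ell\|\Delta\|_{L^2}\le120\kappa R^{-1.9}\le\rho. \tag{14}$$

Put $Q=(U_\rho h)^{\le2\ell}-\mathbb Eh(g)$. Apply $U_\rho$ to (13) and project onto degrees at most $2\ell$. This gives an identity between polynomials, valid at every $u$:

$$\mathbb Eh(g)+Q(u)-\rho\langle u,\hat z\rangle=\operatorname{tr}S(u)B(z)+\operatorname{tr}\Delta(u)B(z).$$

The first trace is nonnegative. Hence

$$\rho\langle u,\hat z\rangle\le w(K)+|Q(u)|+2R\|\Delta(u)\|_F\qquad(u\in\mathbb R^p,\ z\in\Omega'). \tag{15}$$

The polynomials $Q^2$ and $\|\Delta\|_F^2$ have degree at most $4\ell$. By (5), (9) and $\operatorname{Var}h(g)\le4$,

$$\mathbb EQ(\zeta)^2\le2\|Q\|_{L^4}^2\le24\rho^2,\qquad\mathbb E\|\Delta(\zeta)\|_F^2\le2\|\Delta\|_{L^4}^2\le2\cdot9^\ell\|\Delta\|_{L^2}^2 .$$

Substitute $u=\zeta$ in (15) and take the expectation conditional on $z\in\Omega'$. The left side is at least $2\rho\theta/3$, because $\mathbb E[\zeta\mid z]=\theta z$ and $\langle z,\hat z\rangle\ge2/3$. On the right, use $\mathbb E[Y\mid z\in\Omega']\le\theta(\mathbb EY^2/288)^{1/2}$ together with (14). We get

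$$\frac{2\rho\theta}3\le w(K)+\frac{\rho\theta}{\sqrt{12}}+\frac{\rho\theta}{24}\le w(K)+\frac{\rho\theta}3 .$$

Finally, $k\le41\log_2R$ gives $\rho\theta/3\ge300\tau$. □

It remains to choose a sublevel set of the regularizer.

**Lemma 5:** Under the assumptions of Theorem 1, suppose that $\tau>1$. Then there are a set $\Sigma_0\subset\Sigma$, a compact convex set $K\subset2\mathbb B^p$ and a point $\bar x\in K$ with

$$\mu(\Sigma_0)\le\tau^{-2},\qquad w(K)\ge300\tau,\qquad\|\bar x\|_2\le5/12,$$

such that $f(x')\le f(x)$ whenever $x'\in K$ and $x$ is within distance $1/3$ of a point of $\Sigma\setminus\Sigma_0$.

**Proof:** Put $\beta=576/\theta^2$, so that $\beta\le\tau^{-2}<1$. For $z\in\Sigma$, let $\tilde f(z)=\min\{f(x):\|x-z\|_2\le1/3\}$. The minimum is attained at some point $\hat z$, by lower semicontinuity. Among the finitely many values of $\tilde f$, let $t\in(-\infty,\infty]$ be the smallest with $\mu\{\tilde f\le t\}\ge\beta$. Define

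$$\Sigma_0=\{\tilde f<t\},\qquad\Omega=\{\tilde f\le t\},\qquad K=\{f\le t\}\cap2\mathbb B^p .$$

Then $\mu(\Sigma_0)<\beta$, and the assertion about $f$ is immediate. The ball has a lift of size $p+1$, so $K$ has a lift of size at most $R$. Since $\hat z\in K$ for $z\in\Omega$, Lemma 4 gives $w(K)\ge300\tau$.

Let $\bar x=\mathbb E[\hat z\mid z\in\Omega]\in K$. For a unit vector $a$, condition (5) gives $\mathbb E\langle a,\zeta\rangle^2\le2\sqrt3$. Therefore

$$\big\langle a,\mathbb E[z\mid z\in\Omega]\big\rangle=\theta^{-1}\mathbb E[\langle a,\zeta\rangle\mid z\in\Omega]\le\theta^{-1}(2\sqrt3/\beta)^{1/2}<1/12 .$$

Thus $\|\bar x\|_2\le1/12+1/3$. □

**Proof of Theorem 1:** If $\tau\le1$, take $\Sigma_0=\Sigma$. Otherwise use Lemma 5. For $x^*\in\Sigma\setminus\Sigma_0$, we have $f\le f(x^*)$ on $K$. Hence $(K-x^*)/3\subset T_f(x^*)\cap\mathbb B^p$, and the Gaussian complexity of the latter set is at least $w(K)/3\ge\tau$. □

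**Proof of Theorem 2:** We may again assume that $\tau>1$ and use Lemma 5. Put $G=\sqrt n\,\Phi$ and $K_0=K-\bar x\subset3\mathbb B^p$. Since $\sqrt n\le\tau$, inequality (10) and concentration show that, with probability at least $1-2e^{-\tau^2/2}$,

$$\min_{\|a\|_2=1}\max_{u\in K_0}\langle a,Gu\rangle\ge294\tau,\qquad\|G(x^*-\bar x)\|_2\le\tfrac{17}{12}(\sqrt n+\tau)\le3\tau .$$

The first inequality says that the compact convex set $GK_0$ contains $294\tau\,\mathbb B^n$.

Let $x$ satisfy (8). Then $\|G(x-\bar x)\|_2\le\sqrt n+3\tau\le4\tau$, so there is $u\in K_0$ with $Gu=36\,G(x-\bar x)$. Set $x'=\bar x+u/36$. Then $\Phi x'=\Phi x$. By convexity $x'\in K$, so $f(x')\le f(x)$. Also $\|x'\|_2\le5/12+1/12=1/2$, and therefore $\|x'-x^*\|_2\ge1/2$.

In each of (2)–(4), replacing $(x,v)$ by $(x',v)$ preserves feasibility and does not increase the objective. This proves the remaining assertions. □

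## V. CONCLUSION AND FUTURE WORK

We showed that a bound on low-degree detection implies an unconditional lower bound on the number of Gaussian measurements, for every regularizer with a small semidefinite lift that is chosen independently of the measurements. As a consequence, regularizers of polynomial size cannot attain the sampling rate of exhaustive search for general dictionaries. For sparse rank-one matrices, and for rank-one tensors of fixed even order, they improve on known norms by at most logarithmic factors.

Two questions are left open. The first is the true worst-case cost of a general dictionary, since we have no reason to believe that the exponent $1.44$ is the largest possible. The second is the sharp dependence on the rank in Corollaries 2 and 3. By Theorem 1, stronger lower bounds for either problem would follow from signal classes that can be hidden at greater strength.

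## REFERENCES

[1] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, vol. 12, pp. 805–849, 2012.

[2] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, pp. 224–294, 2014.

[3] R. Foygel and L. Mackey, "Corrupted sensing: Novel guarantees for separating structured signals," *IEEE Trans. Inf. Theory*, vol. 60, pp. 1223–1247, 2014.

[4] N. Li and W. Chen, "Stable recovery and separation of structured signals by convex geometry."

[5] E. J. Candès, Y. C. Eldar, D. Needell, and P. Randall, "Compressed sensing with coherent and redundant dictionaries," *Appl. Comput. Harmon. Anal.*, vol. 31, pp. 59–73, 2011.

[6] M. März, C. Boyer, J. Kahn, and P. Weiss, "Sampling rates for $\ell^1$-synthesis," arXiv:2004.07175.

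[7] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar, and B. Hassibi, "Simultaneously structured models with application to sparse and low-rank matrices," *IEEE Trans. Inf. Theory*, vol. 61, pp. 2886–2908, 2015.

[8] C. Mu, B. Huang, J. Wright, and D. Goldfarb, "Square deal: Lower bounds and improved relaxations for tensor recovery," in *Proc. ICML*, 2014.

[9] E. Richard, G. Obozinski, and J.-P. Vert, "Tight convex relaxations for sparse matrix factorization," arXiv:1407.5158.

[10] Y. Traonmilin, R. Gribonval, and S. Vaiter, "A theory of optimal convex regularization for low-dimensional recovery," arXiv:2112.03540.

[11] V. Chandrasekaran and M. I. Jordan, "Computational and statistical tradeoffs via convex relaxation," *Proc. Nat. Acad. Sci. USA*, vol. 110, pp. E1181–E1190, 2013.

[12] D. Kunisky, A. S. Wein, and A. S. Bandeira, "Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio," arXiv:1907.11636.

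[13] M. Kliesch, S. J. Szarek, and P. Jung, "Simultaneous structures in convex signal recovery: Revisiting the convex combination of norms," arXiv:1904.07893.

[14] Y. Zhang, M. J. Wainwright, and M. I. Jordan, "Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators," *Electron. J. Statist.*, vol. 11, pp. 752–799, 2017.

[15] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "On the power of preconditioning in sparse linear regression," in *Proc. FOCS*, 2021.

[16] B. Barak, S. B. Hopkins, J. Kelner, P. K. Kothari, A. Moitra, and A. Potechin, "A nearly tight sum-of-squares lower bound for the planted clique problem," *SIAM J. Comput.*, vol. 48, pp. 687–735, 2019.

[17] S. B. Hopkins, P. K. Kothari, A. Potechin, P. Raghavendra, T. Schramm, and D. Steurer, "The power of sum-of-squares for detecting hidden structures," in *Proc. FOCS*, 2017.

[18] A. Potechin and G. Rajendran, "Machinery for proving sum-of-squares lower bounds on certification problems," arXiv:2011.04253.

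[19] J. R. Lee, P. Raghavendra, and D. Steurer, "Lower bounds on the size of semidefinite programming relaxations," in *Proc. STOC*, 2015.

[20] J. Gouveia, P. A. Parrilo, and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Math. Oper. Res.*, vol. 38, pp. 248–264, 2013.

[21] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf, "Exponential lower bounds for polytopes in combinatorial optimization," *J. ACM*, vol. 62, no. 2, 2015.

[22] J. Brown-Cohen and P. Raghavendra, "Extended formulation lower bounds for refuting random CSPs," in *Proc. SODA*, 2020.

[23] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[24] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*. North-Holland, 1977.

[25] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, vol. 12, pp. 211–227, 1973.

[26] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Isr. J. Math.*, vol. 50, pp. 265–289, 1985.
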